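\documentclass[11pt]{article}
\usepackage{amsmath,amssymb,amsthm,a4wide,hyperref}

\newtheorem{theorem}{Theorem}[section]
\newtheorem{lemma}[theorem]{Lemma}
\newtheorem{proposition}[theorem]{Proposition}
\newtheorem{corollary}[theorem]{Corollary}
\theoremstyle{definition}
\newtheorem{definition}[theorem]{Definition}
\newtheorem{remark}[theorem]{Remark}
\numberwithin{equation}{section}

\newcommand{\E}{\mathbb{E}}
\newcommand{\R}{\mathbb{R}}
\newcommand{\C}{\mathbb{C}}
\newcommand{\dd}{\mathrm{d}}
\newcommand{\bsi}{{\boldsymbol{i}}}
\newcommand{\be}{\mathbf{e}}
\newcommand{\Exp}{\mathrm{Exp}}
\newcommand{\re}{\operatorname{Re}}
\newcommand{\sgn}{\operatorname{sgn}}
\newcommand{\nn}[1]{{|\kern-0.25ex|\kern-0.25ex| #1 |\kern-0.25ex|\kern-0.25ex|}}

\title{Balanced randomised splitting: exact convergence for monotone flows\\ and the role of exponential waiting times}
\author{Claude}
\date{Autonomous unpublished manuscript}

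\begin{document}
\maketitle

\begin{abstract}
Splitting methods treat a sum of operators by following the flow of one summand at a time. At a fixed switching rate they are usually biased, since the summands do not vanish individually at a solution. Randomised thresholding, for instance, converges to a stationary measure rather than to the LASSO minimiser.

We remove this bias and determine which waiting times allow for it. Each subflow receives a constant source term. After a random waiting time with finite second moment, the iterate and the source terms are updated by a linear rule that treats all operators alike. For constant gains, we prove that this method converges in mean square on all uniquely solvable, finite-dimensional, linear monotone problems if and only if the waiting times are exponential and the gains lie in an explicit triangle. It then converges weakly, almost surely, for all maximal monotone operators on a separable Hilbert space whose sum has a zero. No resolvent is evaluated and the switching rate is arbitrary. If the gains may depend on the waiting time, within fixed bounds, the admissible laws are those whose hazard rate is bounded away from zero. For the LASSO with an arbitrary matrix, we obtain geometric convergence to a minimiser and, as the rate grows, an approximation of the subgradient flow on the whole time axis. For non-convex Ginzburg--Landau classification, all cluster points are critical if the rate is large enough.
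\end{abstract}

\section{Introduction}
Many problems in imaging and data science ask for a zero of a sum of operators, each of which is simple on its own. In sparse inversion, one operator generates a linear flow and the other one a soft thresholding. It is then tempting to follow these flows in turn.

Latz \cite{Latz} has analysed this procedure with exactly solved subflows and exponentially distributed waiting times. Under a rank or convexity condition his process is ergodic, and it approaches the underlying subgradient flow as the switching rate tends to infinity. At a fixed rate, however, it usually does not converge to a solution. He asks whether the random waiting times are to blame, or whether the exactness of forward--backward splitting is an effect of its discretisation \cite[Subsection 5.1]{Latz}. We show that exact subflows do lead to exact solutions once the method has a memory, and that in the resulting class of methods the randomness cannot be dispensed with.

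\subsection{Problem setting and motivation}
\paragraph{Splitting with exact subflows.}
Let $X$ be a real separable Hilbert space, $N\ge2$, and let $F_1,\dots,F_N:X\to2^X$ be maximal monotone. Examples are subdifferentials of proper, convex, lower semicontinuous potentials and the operators of convex--concave saddle point problems. We look for $x_*\in X$ with
\begin{equation}\label{eq:problem}
0\in F_1(x_*)+\dots+F_N(x_*).
\end{equation}
At a solution there are $c_{*,i}\in F_i(x_*)$ with sum zero. The subflow $\dot y\in-F_i(y)$ typically leaves $x_*$, whereas the subflow $\dot y\in c_{*,i}-F_i(y)$ rests there. This suggests learning the source terms $c_{*,i}$ along with $x_*$.

\paragraph{Balanced splitting.}
The state of our method is a pair $(x,c)$, where $x\in X$ and $c=(c_1,\dots,c_N)\in X^N$ has sum zero. In each step we draw a uniform index $\bsi\in\{1,\dots,N\}$ and an independent waiting time $T\sim\nu$. We follow $\dot y\in c_\bsi-F_\bsi(y)$ from $x$ for the time $T$, record the displacement $d:=y(T)-x$, and set
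\begin{equation}\label{eq:step}
x^+:=x+\alpha\, d,\qquad c_j^+:=c_j-\gamma\Big(\mathbf 1[j=\bsi]-\frac1N\Big)d\qquad(j=1,\dots,N).
\end{equation}
We call $\alpha$ and $\gamma$ the \emph{gains}; they may depend on $T$. The process of \cite{Latz} with switching rate $\lambda/2$ corresponds to $N=2$, $\nu=\Exp(\lambda)$, $\alpha=1$, $\gamma=0$, and $c=0$.

\paragraph{Why exponential?}
Monotonicity controls the effect of a wrong source term through the \emph{time integral} of the subflow. The update \eqref{eq:step} only sees its \emph{end point}. For $T\sim\Exp(\lambda)$, the two agree on average:
\[
\E\int_0^T\psi(s)\,\dd s=\lambda^{-1}\E\,\psi(T).
\]
This identity yields a Lyapunov function. One might expect that an approximate identity would do if the gains are small. We prove that it does not: for any other law and any constant positive gains, the mean of the iterates blows up on some linear monotone problem in $\R^4$.

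\subsection{Contributions and outline}
Throughout, $\nu$ is a law on $(0,\infty)$ with finite second moment, the gains are bounded and non-negative, and $\alpha$ is bounded away from zero. Our contributions are the following.
\begin{itemize}
\item For constant gains, \eqref{eq:step} converges in mean square on all uniquely solvable, finite-dimensional, linear monotone problems \emph{if and only if}
\begin{equation}\label{eq:triangle}
\nu=\Exp(\lambda)\ \text{ for some }\lambda>0,\qquad \gamma>0,\qquad \alpha+\Big(1-\frac1N\Big)\frac{\gamma}{\lambda}<1 .
\end{equation}
If the gains may depend on $T$, suitable gains exist if and only if the hazard rate of $\nu$ is bounded away from zero (Theorem~\ref{thm:char}).
\item Under \eqref{eq:triangle}, the iterates converge weakly and almost surely to a solution of \eqref{eq:problem} whenever there is one. We need no smoothness, no strong monotonicity, and no restriction on $\lambda$ (Theorem~\ref{thm:conv}).
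\item For sparse inversion with an arbitrary matrix, the convergence is geometric (Corollary~\ref{cor:lasso}). As $\lambda\to\infty$, the iterates approach the subgradient flow in probability, uniformly on $[0,\infty)$ (Corollary~\ref{cor:unif}).
\item For non-convex classification with any interface parameter, all cluster points are almost surely critical, provided the fixed rate $\lambda$ is large enough (Theorem~\ref{thm:class}).
\end{itemize}
The last two items concern the choice $\nu=\Exp(\lambda)$, $\alpha=1/4$, $\gamma=\lambda/4$.

In Section~\ref{sec:scheme}, we define the method, describe it for the two problems of \cite{Latz}, and discuss earlier work. Section~\ref{sec:onestep} contains two estimates for a single step. We study the longtime behaviour in Section~\ref{sec:long}, the admissible waiting times in Section~\ref{sec:nec}, and the approximation of the underlying flow in Section~\ref{sec:approx}. We conclude in Section~\ref{sec:concl}.

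\section{Balanced splitting}\label{sec:scheme}
The state space and the set of solution pairs are
\[
Z:=\Big\{(x,c)\in X\times X^N:\sum_{i}c_i=0\Big\},\qquad Z_*:=\{(x,c)\in Z:c_i\in F_i(x)\text{ for all }i\}.
\]
Thus, $Z_*\neq\emptyset$ if and only if \eqref{eq:problem} has a solution. Let $\Pi_i$ be the projection onto the closure of the domain of $F_i$, which is convex. Given $(x,c)\in Z$, we denote by $y_i$ the weak (semigroup) solution of
\[
\frac{\dd y_i(t)}{\dd t}\in c_i-F_i(y_i(t))\quad(t>0),\qquad y_i(0)=\Pi_ix,
\]
and set $d_i(t):=y_i(t)-x$. By \cite[Chapter III]{Brezis}, this solution exists, is unique, and is continuous in $(t,x,c)$. Whenever $v\in F_i(\xi)$, it satisfies $\|y_i(t)-\xi\|\le\|x-\xi\|+t\|c_i-v\|$ and
\begin{equation}\label{eq:int}
\|y_i(t)-\xi\|^2\le\|x-\xi\|^2+2\int_0^t\langle c_i-v,y_i(s)-\xi\rangle\,\dd s\qquad(t\ge0).
\end{equation}
Here we have used $\|\Pi_ix-\xi\|\le\|x-\xi\|$.

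\begin{definition}\label{def:scheme}
A \emph{scheme} $(\nu,\alpha,\gamma)$ consists of a probability measure $\nu$ on $(0,\infty)$ with finite second moment and bounded Borel functions $\alpha,\gamma:(0,\infty)\to[0,\infty)$ with $\inf\alpha>0$. Its iterates $z^k=(x^k,c^k)$ start from a deterministic $z^0\in Z$ and follow \eqref{eq:step} with $d=d_\bsi(T)$ and gains $\alpha(T),\gamma(T)$. The pairs $(\bsi,T)$ used in different steps are independent.
\end{definition}

The iterates form a Markov chain on $Z$ with finite second moments. We write $T_k$ and $d^k$ for the waiting time and the displacement that lead from $z^k$ to $z^{k+1}$.

\begin{remark}
Up to the signs of and bounds on the gains, the form of \eqref{eq:step} is forced. Consider any update of $z\in Z$ that is linear in $(z,d)$, with scalar coefficients depending only on $(\bsi,T)$. Every $z\in Z$ is a solution pair of some problem, and then $d=0$. If solution pairs are to be fixed points, each component of $z^+-z$ must therefore be a multiple of $d$. Symmetry under relabelling of the operators and $\sum_jc^+_j=0$ now give \eqref{eq:step}.
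\end{remark}

\begin{definition}
Let $\bar\alpha(t):=\int_{(t,\infty)}\alpha\,\dd\nu$. A scheme is \emph{compatible} if there is $\kappa>0$ such that
\begin{equation}\label{eq:comp}
\kappa\,\gamma(t)\,\nu(\dd t)=\bar\alpha(t)\,\dd t\qquad\text{as measures on }(0,\infty).
\end{equation}
A compatible scheme is \emph{damped} if
$\beta:=\inf_{t>0}\big[\alpha(t)(1-\alpha(t))-\kappa(1-\tfrac1N)\gamma(t)^2\big]$ is positive.
\end{definition}

For a compatible scheme, Fubini's theorem gives
\begin{equation}\label{eq:fubini}
\E\Big[\alpha(T)\int_0^T\psi(s)\,\dd s\Big]=\kappa\,\E[\gamma(T)\psi(T)]\qquad\text{whenever }\E|\psi(T)|<\infty .
\end{equation}
We then set $\tau:=\E[\alpha(T)T]=\kappa\E[\gamma(T)]$ and equip $Z$ with the Hilbert norm
\[
\nn{(x,c)}^2:=\|x\|^2+\kappa\sum_j\|c_j\|^2 .
\]
If $\nu=\Exp(\lambda)$ and the gains are positive constants, the scheme is compatible with
\begin{equation}\label{eq:const}
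\kappa=\frac{\alpha}{\gamma\lambda},\qquad\beta=\alpha\Big(1-\alpha-\Big(1-\frac1N\Big)\frac\gamma\lambda\Big).
\end{equation}
So it is damped precisely under \eqref{eq:triangle}. By the \emph{standard scheme with rate $\lambda$} we mean $\nu=\Exp(\lambda)$, $\alpha=1/4$, $\gamma=\lambda/4$. It has $\kappa=\lambda^{-2}$, $\tau=\kappa\gamma=1/(4\lambda)$, and $\beta\ge1/8$.

\subsection{Sparse inversion}\label{sub:lasso}
Let $X=\R^n$, let $A$ be any real matrix with $n$ columns, and let $b$ be a data vector. We minimise
\[
\bar\Phi(\theta):=\tfrac12\|A\theta-b\|^2+\|\theta\|_1
\]
and choose $F_1(\theta):=A^T(A\theta-b)$ and $F_2:=\partial\|\cdot\|_1$. The first subflow is a linear ODE. The second one acts coordinatewise. A coordinate with initial value $x$ and source term $c\in[-1,1]$ evolves as
\begin{equation}\label{eq:thresh}
t\mapsto\sgn(x)\big(|x|-t(1-c\sgn(x))\big)_+ .
\end{equation}
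If $|c|>1$, it moves with velocity $c-\sgn(y)$ and does not stop at zero. Hence, both subflows remain explicit, and the second one is still a randomised thresholding.

\subsection{Classification}\label{sub:class}
Let $X=\R^n$ and $\varepsilon>0$. The classification problem in \cite[Section 3]{Latz} consists in minimising $\Phi_\ell+\Phi_{\rm w}$. Here, $\Phi_\ell\ge0$ is a quadratic function comprising the data fidelity and a discrete Dirichlet energy, and
\[
\Phi_{\rm w}(\eta):=\varepsilon^{-1}\sum_{j=1}^nW(\eta_j),\qquad
W(s):=\begin{cases}(1-s^2)/2,&\text{if }|s|<1,\\ |s|-1,&\text{if }|s|\ge1.\end{cases}
\]
We choose $F_1:=\nabla\Phi_\ell$ and the proximal subdifferential $F_2:=\partial\Phi_{\rm w}$. The latter is not monotone, but $\Phi_{\rm w}+\frac1{2\varepsilon}\|\cdot\|^2$ is convex. Thus, $F_2$ is a Lipschitz perturbation of a maximal monotone operator and its subflow is well-defined \cite[Chapter III]{Brezis}.

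\subsection{Related methods}
Adding and subtracting a constant in order to preserve steady states is the idea behind the balanced and rebalanced splittings of Speth, Green, MacNamara, and Strang \cite{Speth}, from whom we borrow the name. Their steps are deterministic and their stability analysis is linear.

In federated optimisation, the source terms appear as the control variates of SCAFFOLD \cite{Scaffold}. The closest precursors of our convergence proof are ProxSkip \cite{ProxSkip} and TAMUNA \cite{Tamuna}. They take a geometrically distributed number of gradient steps between updates and use a Lyapunov function of the same form as $\nn{\cdot}^2$. Hu and Huang \cite{Hu} have considered a continuous limit of ProxSkip. These analyses take gradient steps on smooth convex potentials; a non-smooth term, if present, enters through its proximal operator.

For general maximal monotone operators, exact methods classically rely on resolvents, see Lions and Mercier \cite{LM} and, for random selection of the operators, Combettes and Pesquet \cite{CP}. Ryu \cite{Ryu} has characterised Douglas--Rachford splitting within a class of resolvent methods. Theorem~\ref{thm:char} is a statement of this kind for subflows. We are not aware of an earlier characterisation of admissible waiting times.

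\section{Estimates for a single step}\label{sec:onestep}
In this section, the scheme is compatible, $z=(x,c)\in Z$ is fixed, and $\E$ denotes the expectation over $(\bsi,T)$. The first lemma allows for additional terms $\omega_i$, which we need later. By \eqref{eq:int}, we can always take $\omega_i=0$ for monotone operators.

\begin{lemma}\label{lem:step}
Let $(\xi,w)\in Z$, $v_i\in F_i(\xi)$, and $\bar v:=\frac1N\sum_iv_i$. Suppose that $\E\|d\|^2<\infty$ and that there are Borel functions $\omega_i$ with $\E|\omega_i(T)|<\infty$ and
\begin{equation}\label{eq:intomega}
\|y_i(t)-\xi\|^2\le\|x-\xi\|^2+2\int_0^t\big(\langle c_i-v_i,y_i(s)-\xi\rangle-\omega_i(s)\big)\dd s
\end{equation}
for all $i$ and $t$. Then, whether or not the $F_i$ are monotone,
\begin{align*}
\E\nn{z^+-(\xi,w)}^2\le{}&\nn{z-(\xi,w)}^2-\beta\,\E\|d\|^2-2\tau\langle\bar v,x-\xi\rangle\\
&-2\kappa\,\E\big[\gamma(T)\big(\langle v_\bsi-w_\bsi,d\rangle+\omega_\bsi(T)\big)\big].
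\end{align*}
Equality holds if the gains are constant and \eqref{eq:intomega} is an equality.
\end{lemma}

\begin{proof}
We abbreviate $\alpha=\alpha(T)$ and $\gamma=\gamma(T)$. As $x^+=(1-\alpha)x+\alpha y_\bsi(T)$, we have
\[
\|x^+-\xi\|^2=\|x-\xi\|^2+\alpha\big(\|y_\bsi(T)-\xi\|^2-\|x-\xi\|^2\big)-\alpha(1-\alpha)\|d\|^2 .
\]
By \eqref{eq:intomega} and \eqref{eq:fubini}, the expectation of the middle term is at most
\[
2\kappa\,\E\big[\gamma\big(\langle c_\bsi-v_\bsi,x-\xi+d\rangle-\omega_\bsi(T)\big)\big]
=-2\tau\langle\bar v,x-\xi\rangle+2\kappa\,\E\big[\gamma\big(\langle c_\bsi-v_\bsi,d\rangle-\omega_\bsi(T)\big)\big].
\]
In the last step we used the independence of $\bsi$ and $T$, and $\E c_\bsi=0$. Since $\sum_j(c_j-w_j)=0$, we also have
\[
\sum_j\|c_j^+-w_j\|^2=\sum_j\|c_j-w_j\|^2-2\gamma\langle c_\bsi-w_\bsi,d\rangle+\Big(1-\frac1N\Big)\gamma^2\|d\|^2 .
\]
We multiply this identity by $\kappa$, take expectations, and add. The terms $\langle c_\bsi,d\rangle$ cancel.
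\end{proof}

For monotone operators and $z_*=(x_*,c_*)\in Z_*$, the choice $\xi=x_*$, $v=w=c_*$ yields
\begin{equation}\label{eq:fejer}
\E\nn{z^+-z_*}^2\le\nn{z-z_*}^2-\beta\,\E\|d\|^2 .
\end{equation}
Next, we show that small displacements occur only at approximate solutions. Define the residual
\[
r_i(z):=x-(\mathrm{Id}+F_i)^{-1}(x+c_i),\qquad\|r(z)\|^2:=\sum_i\|r_i(z)\|^2 .
\]
It satisfies $c_i+r_i(z)\in F_i(x-r_i(z))$ and vanishes exactly on $Z_*$. The resolvents appear in the analysis only.

\begin{lemma}\label{lem:res}
For maximal monotone $F_i$, we have $\|r(z)\|^2\le C_0\,\E\|d\|^2$, where $C_0:=N\tau^{-2}\|\alpha+\kappa\gamma\|_\infty^2$.
\end{lemma}

\begin{proof}
Write $r_i=r_i(z)$. With $\xi=x-r_i$ and $v=c_i+r_i$, inequality \eqref{eq:int} reads
$\|r_i+d_i(t)\|^2\le\|r_i\|^2-2\int_0^t\langle r_i,r_i+d_i(s)\rangle\,\dd s$. Hence,
\[
t\|r_i\|\le\|d_i(t)\|+\int_0^t\|d_i(s)\|\,\dd s .
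\]
We multiply by $\alpha(t)$ and integrate with respect to $\nu$. By \eqref{eq:fubini}, this gives
$\tau\|r_i\|\le\|\alpha+\kappa\gamma\|_\infty\E\|d_i(T)\|$. It remains to square, use Jensen's inequality, and sum over $i$.
\end{proof}

\section{Longtime behaviour}\label{sec:long}
We first treat general monotone problems and then the two examples. An operator on $\R^n$ is \emph{polyhedral} if its graph is a finite union of convex polyhedra.

\begin{theorem}\label{thm:conv}
Let the scheme be compatible and damped, e.g., let the gains be constant and satisfy \eqref{eq:triangle}. Let $F_1,\dots,F_N$ be maximal monotone and $Z_*\neq\emptyset$.
\begin{itemize}
\item[(i)] Almost surely, $z^k$ converges weakly to a random element $z^\infty=(x^\infty,c^\infty)$ of $Z_*$. If one of the $F_i$ is strongly monotone, then $x^k\to x^\infty$ in norm.
\item[(ii)] If $X=\R^n$ and all $F_i$ are polyhedral, there is a deterministic $\varrho<1$, independent of $z^0$, with $\limsup_k\nn{z^k-z^\infty}^{1/k}\le\varrho$ almost surely.
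\item[(iii)] If $X=\R^n$ and the $F_i$ are linear with invertible sum, then $\E\nn{z^k}^2\le\varrho^{2k}\nn{z^0}^2$ for some $\varrho<1$.
\end{itemize}
\end{theorem}

\begin{proof}
(i) We use Opial's argument \cite{Opial} in the stochastic form of \cite{CP}. By \eqref{eq:fejer}, $\nn{z^k-z_*}^2$ is a non-negative supermartingale for every $z_*\in Z_*$. Almost surely, $\nn{z^k-z_*}$ thus converges for all $z_*$ in a countable dense subset of $Z_*$ and, by the triangle inequality, for all $z_*\in Z_*$. In particular, $(z^k)$ is bounded. Summing \eqref{eq:fejer} and using Lemma~\ref{lem:res}, we obtain $\sum_k\E\|r(z^k)\|^2<\infty$. Hence, $r(z^k)\to0$ almost surely. We fix a realisation with these properties.

Let $(x,c)\in Z$ be the weak limit of a subsequence, and let $v_i\in F_i(\xi_i)$ be arbitrary. By monotonicity,
\begin{equation}\label{eq:minty}
0\le\sum_i\langle c_i^k+r_i(z^k)-v_i,\,x^k-r_i(z^k)-\xi_i\rangle=\sum_i\langle c_i^k-v_i,x^k-\xi_i\rangle+o(1).
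\end{equation}
Since $\sum_i\langle c_i^k,x^k\rangle=0$, the last sum is a continuous affine function of $z^k\in Z$. We can pass to the weak limit and obtain $\sum_i\langle c_i-v_i,x-\xi_i\rangle\ge0$. As $F_1\times\dots\times F_N$ is maximal monotone on $X^N$, it follows that $(x,c)\in Z_*$.

If $z',z''$ are two weak cluster points, then $\nn{z^k-z'}^2-\nn{z^k-z''}^2$ converges. Its limits along the two subsequences are $-\nn{z'-z''}^2$ and $\nn{z'-z''}^2$, so $z'=z''$. Finally, take $\xi_i=x^\infty$ and $v_i=c_i^\infty$ in \eqref{eq:minty}. The last sum vanishes, so each of the non-negative terms in the first sum tends to zero. Strong monotonicity of one $F_i$ then gives $x^k\to x^\infty$.

(ii) The set-valued map $r^{-1}$ is polyhedral, and polyhedral maps are locally upper Lipschitz at every point \cite[Proposition 1]{Robinson}. Hence, there are $K,r_0>0$ with
\begin{equation}\label{eq:eb}
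V(z):=\inf_{z_*\in Z_*}\nn{z-z_*}^2\le K\|r(z)\|^2\qquad\text{whenever }\|r(z)\|\le r_0 .
\end{equation}
Taking the infimum in \eqref{eq:fejer} gives $\E V(z^+)+\beta\E\|d\|^2\le V(z)$. If $\|r(z)\|\le r_0$, Lemma~\ref{lem:res} thus implies $\E V(z^+)\le\varrho^2V(z)$, with $\varrho^2:=\max\{1/2,1-\beta/(C_0K)\}$. Let $B_{l,k}$ be the event that $\|r(z^j)\|\le r_0$ for $l\le j\le k$. By induction on $k$,
\[
\beta\,\E\big[\|d^k\|^2\mathbf 1_{B_{l,k}}\big]\le\E\big[V(z^k)\mathbf 1_{B_{l,k}}\big]\le\varrho^{2(k-l)}V(z^0)\qquad(k\ge l).
\]
So $\sum_{k\ge1}k^{-2}\varrho^{-2k}\|d^k\|^2<\infty$ almost surely on $\bigcap_kB_{l,k}$. The union of these events over $l$ has probability one, because $r(z^k)\to0$. As $\nn{z^{k+1}-z^k}$ is bounded by a multiple of $\|d^k\|$, the claim follows.

(iii) Here, $Z_*=\{0\}$ and $r$ is linear and injective. So \eqref{eq:eb} holds with $r_0=\infty$, and $\E V(z^+)\le\varrho^2V(z)$ for all $z$.
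\end{proof}

The theorem covers two extensions proposed in \cite[Section 8]{Latz}. Data subsampling amounts to splitting the data misfit into $N-1$ blocks. For the ROF model, we take $X=L^2$, the gradient of the quadratic fidelity term, and the subdifferential of the total variation. The first operator is strongly monotone, so the iterates converge in norm to the ROF minimiser.

On smooth problems, subflows achieve the same iteration count as proximal steps.

\begin{proposition}
Let each $F_i$ be the $L$-Lipschitz gradient of a $\mu$-strongly convex function, and let $Z_*=\{z_*\}$. Then the standard scheme satisfies
\[
\E\nn{z^k-z_*}^2\le\Big(1-\min\Big\{\frac1{16(N+1)},\frac{\mu}{8\lambda},\frac{\lambda}{8NL}\Big\}\Big)^k\nn{z^0-z_*}^2 .
\]
\end{proposition}

\begin{proof}
Set $G_i(t):=F_i(y_i(t))-c_{*,i}$. By strong monotonicity and cocoercivity, we can apply Lemma~\ref{lem:step} at $z_*$ with $\omega_i=\frac\mu2\|y_i-x_*\|^2+\frac1{2L}\|G_i\|^2$. Thus,
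\[
\nn{z-z_*}^2-\E\nn{z^+-z_*}^2\ge\frac18\E\|d\|^2+\frac{\mu}{4\lambda}\E\|y_\bsi(T)-x_*\|^2+\frac1{4\lambda L}\E\|G_\bsi(T)\|^2 .
\]
Integrating the subflow and using \eqref{eq:fubini} gives $c_i-c_{*,i}=\lambda\E d_i(T)+\E G_i(T)$. Together with $x=y_\bsi(T)-d$, this implies
\[
\nn{z-z_*}^2\le2(N+1)\E\|d\|^2+2\,\E\|y_\bsi(T)-x_*\|^2+2N\lambda^{-2}\E\|G_\bsi(T)\|^2 .
\]
The claim follows by comparing the two bounds term by term.
\end{proof}

With $\lambda=\sqrt{NL\mu}$, the mean square error bound is halved every $O(N+\sqrt{NL/\mu})$ steps, as for Defazio's Point-SAGA \cite{Defazio}.

\subsection{Sparse inversion}
\begin{corollary}\label{cor:lasso}
In the setting of Subsection~\ref{sub:lasso}, consider the standard scheme with any rate $\lambda>0$. Almost surely, $x^k$ converges geometrically to a minimiser $x^\infty$ of $\bar\Phi$. Moreover, all but finitely many thresholding steps return a vector $x^k+d^k$ that vanishes in every coordinate $j$ with $|(A^T(b-Ax^\infty))_j|<1$.
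\end{corollary}

\begin{proof}
Both operators are polyhedral, $\bar\Phi$ has a minimiser, and $\partial\bar\Phi=F_1+F_2$. So Theorem~\ref{thm:conv}(ii) applies, and $c_2^\infty=A^T(b-Ax^\infty)$. If $|c_{2,j}^\infty|<1$, then $x_j^\infty=0$. For large $k$, the coordinate \eqref{eq:thresh} is absorbed at zero no later than at time $|x_j^k|/(1-|c_{2,j}^k|)$, which decays geometrically. On the other hand, $\mathbb P(T_k<k^{-2})\le\lambda k^{-2}$. By the Borel--Cantelli lemma, $T_k\ge k^{-2}$ for all large $k$.
\end{proof}

\subsection{Classification}
Ergodicity is shown in \cite[Theorem 5.5]{Latz} under a condition that makes $\Phi_\ell+\Phi_{\rm w}$ strongly convex. The next theorem applies for every $\varepsilon>0$, with $f=\Phi_\ell$, $g=\Phi_{\rm w}$, and $L=\max\{\|\nabla^2\Phi_\ell\|,\varepsilon^{-1}\}$. Following Davis and Drusvyatskiy \cite{DD}, we build the Lyapunov function from a Moreau envelope. The constant is not optimised.

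\begin{theorem}\label{thm:class}
Let $f,g:\R^n\to\R$ and $L>0$. Assume that $\nabla f$ is $L$-Lipschitz, $g+\frac L2\|\cdot\|^2$ is convex, and $\Phi:=f+g$ is coercive. Consider the standard scheme for $F_1=\nabla f$ and $F_2=\partial g$ with rate $\lambda>208L$. Almost surely, $(z^k)$ is bounded and all its cluster points lie in $Z_*$. If the critical points of $\Phi$ are isolated, $x^k$ converges almost surely to one of them.
\end{theorem}

\begin{proof}
1. Let $h:=L/\lambda$ and let $\hat x$ be the minimiser of $\Phi+4L\|x-\cdot\|^2$. This function is $6L$-strongly convex, so $x\mapsto\hat x$ is $\frac43$-Lipschitz. For $z=(x,c)\in Z$, set
\[
\rho:=\|x-\hat x\|,\qquad e:=\lambda^{-1}\|c_1-\nabla f(\hat x)\|,\qquad D:=(\E\|d\|^2)^{1/2},\qquad
\Psi(z):=\frac{\Phi(\hat x)}{4L}+\rho^2+2e^2 .
\]
The function $\Psi$ is bounded below and coercive. The subflows grow at most like $(1+t)\exp(Lt)$, so $D<\infty$. By \eqref{eq:fubini}, $c_1=\lambda\E d_1(T)+\E\nabla f(x+d_1(T))$. Since $\E\|d_1(T)\|\le\sqrt2D$, we obtain
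\begin{equation}\label{eq:e}
e\le(1+h)\sqrt2D+h\rho\le3D+\rho .
\end{equation}

2. Let $v_1:=\nabla f(\hat x)$ and $v_2:=8L(x-\hat x)-v_1$. By optimality of $\hat x$, we have $v_2\in\partial g(\hat x)$. As $F_i+L\,\mathrm{Id}$ is monotone, \eqref{eq:intomega} holds with $\xi=\hat x$ and $\omega_i=-L\|y_i-\hat x\|^2$. Lemma~\ref{lem:step} with $w:=(v_1,-v_1)$ gives
\[
\E\nn{z^+-(\hat x,w)}^2\le\rho^2+2e^2-\tfrac18D^2-2h\rho^2+4h\rho D+h(\rho^2+D^2).
\]

3. We now move the reference point. The point $\hat x$ is a competitor in the minimisation that belongs to $x^+$. When $x$ is replaced by $x^+$, the vector $\nabla f(\hat x)$ changes by at most $L\|d\|/2$. Moreover, $\lambda^{-1}\|c_1^+-v_1\|\le e+\|d\|/8$. Hence,
\[
\Psi(z^+)\le\frac{\Phi(\hat x)}{4L}+\nn{z^+-(\hat x,w)}^2+2he\|d\|+h\|d\|^2 .
\]
Taking expectations and using step 2, \eqref{eq:e}, and $6\rho D\le\rho^2/2+18D^2$, we arrive at
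\[
\E\Psi(z^+)\le\Psi(z)-h\rho^2+6h\rho D-(\tfrac18-8h)D^2\le\Psi(z)-\tfrac h2\rho^2-(\tfrac18-26h)D^2 .
\]

4. Since $h<1/208$, $\Psi(z^k)$ is a supermartingale that is bounded below. So $(z^k)$ is almost surely bounded. Summation shows that $\rho$, $D$, and $d^k$ tend to zero along the iterates, almost surely, and so does $e$ by \eqref{eq:e}. At a cluster point we thus have $\hat x=x$ and $c_1=\nabla f(x)$, whence $c_2=-c_1\in\partial g(x)$. Finally, a bounded sequence with vanishing increments has a connected set of cluster points. This proves the last claim.
\end{proof}

\section{Admissible waiting times}\label{sec:nec}
So far, compatibility has been a device that makes two terms cancel. We now show that it is necessary, even if we only ask for convergence on linear problems.

\begin{definition}
Fix $N\ge2$. A scheme is \emph{unconditionally convergent} if $\E\|x^k\|^2\to0$ for every $n$, all monotone matrices $F_1,\dots,F_N\in\R^{n\times n}$ with invertible sum, and every $z^0\in Z$.
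\end{definition}

Starting from $c^0\neq0$ amounts to starting from zero source terms with the affine operators $F_i-c_i^0$. The following proposition is the main step.

\begin{proposition}\label{prop:blowup}
Suppose that a scheme is not compatible and that $\E\gamma(T)>0$. Then there are monotone matrices $F_1,\dots,F_N\in\R^{4\times4}$ with strongly monotone sum and an initial state for which $\|\E x^k\|$ grows geometrically.
\end{proposition}

\begin{proof}
We assume that no such example exists and derive \eqref{eq:comp}. We identify $\R^4$ with $\C^2$; a complex matrix $F$ is monotone if $F+F^*$ is positive semidefinite.

1. \emph{The mean iteration.} For linear operators, $d_i(t)=Q_t(F_i)(c_i-F_ix)$, where $Q_t(a):=\int_0^t\exp(-as)\,\dd s$. For $\re a\ge0$, define
\[
p(a):=\tfrac1N\E[\alpha(T)Q_T(a)],\qquad q(a):=\tfrac1N\E[\gamma(T)Q_T(a)],
\]
and use the same formulas for matrices. These functions are continuous, holomorphic on $\{\re a>0\}$, and positive on $[0,\infty)$. We have $\E z^{k+1}=(\mathrm{Id}+\mathcal L)\E z^k$ with the complex linear map
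\begin{equation}\label{eq:L}
\mathcal L(x,c):=\bigg(\sum_ip(F_i)g_i,\ \Big(\frac1N\sum_jq(F_j)g_j-q(F_i)g_i\Big)_{i=1}^N\bigg),\qquad g_i:=c_i-F_ix .
\end{equation}

2. \emph{The test problems.} For $u>0$ and $\delta,m\in\C$, let
\[
F_1:=\begin{pmatrix}\delta&-u\\u&m\end{pmatrix},\qquad F_2:=\begin{pmatrix}\delta&u\\-u&m\end{pmatrix},\qquad F_3:=\dots:=F_N:=0 .
\]
If $\re\delta>0$ and $\re m>0$, these matrices are monotone and their sum is strongly monotone. Let $\be:=(1,0)^T$. Since $F_2$ is the conjugate of $F_1$ by $\mathrm{diag}(1,-1)$, functions $\phi$ of these matrices satisfy
\[
\sum_i\phi(F_i)\be=\Lambda[\phi]\,\be,\qquad\Lambda[\phi]:=2\phi(F_1)_{11}+(N-2)\phi(0).
\]
Inside $\Lambda[\cdot]$, the letter $a$ denotes the variable of the function.

Fix a non-degenerate compact interval $I\subset(0,\infty)$. Let first $\delta=0$, $m\in I$, and $u<\frac12\min I$. Then $F_1$ has eigenvalues $0<a_-<a_+$, with $a_-\to0$ and $a_+\to m$ as $u\to0$, uniformly in $m$. Moreover,
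\begin{equation}\label{eq:interp}
\phi(F_1)=\phi(a_-)\mathrm{Id}+\frac{\phi(a_+)-\phi(a_-)}{a_+-a_-}(F_1-a_-\mathrm{Id}).
\end{equation}
For $\phi$ continuous on $[0,\infty)$, it follows that $\Lambda[\phi]\to N\phi(0)$ as $u\to0$, uniformly in $m\in I$. We fix $u$ so small that $\Lambda[p/q]>0$ on $I$. By continuity, there is a connected open set $U$ with $I\subset U\subset\{\re m>0\}$ such that, for $\delta=0$ and $m\in U$, the spectrum of $F_1$ lies in $\{\re a>0\}$, the matrix $q(F_1)$ is invertible, and $\Lambda[p/q]\ne0$.

3. \emph{A slow eigenvalue.} For $m\in U$ and small $s,\delta\in\C$, define
\[
\sigma:=\frac{1+\Lambda[ap/(q+s)]}{\Lambda[p/(q+s)]},\qquad
\phi_s(a):=\frac{\sigma-a}{q(a)+s},\qquad H(s,\delta,m):=\Lambda[\phi_s].
\]
Then $H$ is holomorphic near $\{(0,0)\}\times U$, and $\sigma$ is chosen such that $\Lambda[p\phi_s]=1$. Suppose that
\begin{equation}\label{eq:disp}
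2\delta+sH(s,\delta,m)=0,
\end{equation}
and set $x:=\be$ and $c_i:=F_i\be+s\phi_s(F_i)\be$. By \eqref{eq:disp}, $\sum_ic_i=0$. In \eqref{eq:L}, we have $g_i=s\phi_s(F_i)\be$, and hence
\[
\sum_ip(F_i)g_i=s\be,\qquad q(F_i)g_i=s(\sigma\be-F_i\be)-sg_i=s\sigma\be-sc_i .
\]
Thus, $\mathcal L(x,c)=s(x,c)$. Starting from this state, we get $\E x^k=(1+s)^k\be$.

By the implicit function theorem, \eqref{eq:disp} has a solution $\delta=-\frac12sH_0(m)+O(|s|^2)$ for small $s$, where $H_0(m):=H(0,0,m)$. If $H_0(m)\notin[0,\infty)$, there is $s_0$ with $\re s_0>0$ and $\re(s_0H_0(m))<0$. A small positive multiple $s$ of $s_0$ then gives both $\re\delta>0$ and $|1+s|>1$. This is an example of the kind we have excluded. So the holomorphic function $H_0$ is real on $U$ and, by the open mapping theorem, \emph{constant}.

4. \emph{The limit $u\to0$.} The function
\[
\chi(a):=\frac{p(0)-p(a)}{a\,q(a)}\qquad(a>0)
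\]
extends continuously to $a=0$, with $\chi(0)=\E[\alpha(T)T^2]/(2Nq(0))\in(0,\infty)$. Let $s=\delta=0$, $m\in I$, and $\psi(a):=\chi(a)(\sigma-a)$. Using $\Lambda[p\phi_0]=1$, the fact that the first row of $F_1$ is $(0,-u)$, and \eqref{eq:interp}, we find
\[
p(0)H_0(m)-1=\Lambda[(p(0)-p)\phi_0]=\Lambda[a\psi]=-2u\,\psi(F_1)_{21}=-2u^2\,\frac{\psi(a_+)-\psi(a_-)}{a_+-a_-}.
\]
By step 3, the last quotient does not depend on $m\in I$, for every sufficiently small $u$. As $u\to0$, we have $\sigma\to\sigma_0:=q(0)/(Np(0))>0$, and the quotient tends to
\[
\frac{\chi(m)(\sigma_0-m)-\chi(0)\sigma_0}{m}.
\]
This expression is therefore constant on $I$ and, $I$ being arbitrary, on $(0,\infty)$. Its value at $m=\sigma_0$ is $-\chi(0)$. Hence, $(\chi(m)-\chi(0))(\sigma_0-m)=0$ for all $m>0$. By continuity, $\chi$ equals a constant $\kappa>0$.

5. \emph{Laplace transforms.} Since $Np(a)=\int_0^\infty\exp(-at)\bar\alpha(t)\,\dd t$, the identity $\chi\equiv\kappa$ says that
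\[
\int_0^\infty(1-\exp(-at))\,\bar\alpha(t)\,\dd t=\kappa\int_{(0,\infty)}(1-\exp(-at))\,\gamma(t)\,\nu(\dd t)\qquad(a>0).
\]
Letting $a\to\infty$, we see that the two finite measures in \eqref{eq:comp} have the same mass. So they have the same Laplace transform and coincide.
\end{proof}

We can now state and prove the characterisation.

\begin{theorem}\label{thm:char}
Let $N\ge2$ and consider schemes in the sense of Definition~\ref{def:scheme}.
\begin{itemize}
\item[(i)] Every unconditionally convergent scheme is compatible. Conversely, if $(\nu,\alpha,\gamma)$ is compatible, then $(\nu,\vartheta\alpha,\vartheta\gamma)$ is unconditionally convergent for all sufficiently small $\vartheta>0$.
\item[(ii)] A scheme with constant gains is unconditionally convergent if and only if \eqref{eq:triangle} holds. In particular, the waiting times must be exponential.
\item[(iii)] A law $\nu$ on $(0,\infty)$ with finite second moment belongs to some unconditionally convergent scheme if and only if its hazard rate is bounded away from zero, i.e.,
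\begin{equation}\label{eq:hazard}
\nu(\dd t)\ge\lambda\,\nu((t,\infty))\,\dd t\qquad\text{for some }\lambda>0 .
\end{equation}
In particular, deterministic and discrete waiting times are not admissible.
\end{itemize}
\end{theorem}

\begin{proof}
(i) Suppose that $\E\gamma(T)=0$, and take $F_i=\mathrm{Id}$ and $c^0\neq0$. Then $c^k=c^0$ and
\[
\E\|x^{k+1}-x^k\|^2=\E\big[\alpha(T)^2Q_T(1)^2\big]\,\frac1N\sum_i\E\|c_i^0-x^k\|^2,
\]
which rules out $\E\|x^k\|^2\to0$. So an unconditionally convergent scheme has $\E\gamma(T)>0$ and is compatible by Proposition~\ref{prop:blowup}. Conversely, scaling both gains by $\vartheta$ preserves \eqref{eq:comp} with the same $\kappa$, and gives $\beta\ge\vartheta\inf\alpha-O(\vartheta^2)$. For small $\vartheta$, Theorem~\ref{thm:conv}(iii) applies.

(ii) Sufficiency follows from \eqref{eq:const} and Theorem~\ref{thm:conv}(iii). Let the scheme be unconditionally convergent. By (i), $\gamma>0$ and $\nu(\dd t)=\lambda\nu((t,\infty))\dd t$ with $\lambda:=\alpha/(\kappa\gamma)$. Thus, $\nu=\Exp(\lambda)$. It remains to show that $\beta>0$. Let every $F_i$ be the rotation $R$ of $\R^2$ by a right angle, and let $z^0\neq0$. With $\xi=0$ and $v=0$, \eqref{eq:int} is an equality. By Lemma~\ref{lem:step},
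\[
\E\nn{z^{k+1}}^2=\E\nn{z^k}^2-\beta\,\E\|d^k\|^2,\qquad\text{where}\quad
\E\|d^k\|^2=\E[2-2\cos T]\,\frac1N\sum_i\E\|c_i^k-Rx^k\|^2 .
\]
As $x^k\to0$ in mean square, the same is true of $d^k=(x^{k+1}-x^k)/\alpha$, and hence of $c^k$. So $\E\nn{z^k}^2\to0$, which requires $\beta>0$.

(iii) Compatibility implies \eqref{eq:hazard} with $\lambda=\inf\alpha/(\kappa\|\gamma\|_\infty)$. Conversely, assume \eqref{eq:hazard}, and let $\varphi:(0,\infty)\to[0,1]$ be a density of $\lambda\nu((t,\infty))\dd t$ with respect to $\nu$. Then $\alpha:=1/4$ and $\gamma:=\lambda\varphi/4$ define a compatible scheme with $\kappa=\lambda^{-2}$ and $\beta\ge1/8$. We conclude with Theorem~\ref{thm:conv}(iii).
\end{proof}

\begin{remark}
Theorem~\ref{thm:char} concerns the schemes of Definition~\ref{def:scheme}. It does not cover methods with more memory or with access to time integrals of the subflows. Also, the counterexamples are not symmetric, so we do not claim that random waiting times are needed when all $F_i$ are subdifferentials. One case is beyond the reach of any method that sees only end points, namely a single deterministic waiting time $T$. For $F_i(x)=\frac{2\pi}{T}R(x-x_*)$, we have $y_i(T)=x$ for all $x$ and $c$, and the end points carry no information about $x_*$.
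\end{remark}

\section{Approximation properties}\label{sec:approx}
Finally, we show that balanced splitting still approximates the flow of $-\frac1N\sum_iF_i$. For splitting without source terms, Latz \cite[Theorem 6.4]{Latz} shows weak convergence in his two examples. Dom\'inguez Corella and Hern\'andez \cite[Theorem 2.4]{DH} bound the mean square error on bounded time intervals, for locally Lipschitz convex potentials and deterministic waiting times. With source terms, the time horizon can be infinite.

\begin{theorem}\label{thm:approx}
Let the $F_i$ be maximal monotone and $S\in(0,\infty]$. Let $\zeta:[0,S)\to X$ be locally absolutely continuous with $\dot\zeta=-\frac1N\sum_iv_i$, where the $v_i$ are measurable and $v_i(t)\in F_i(\zeta(t))$ for almost every $t$. Suppose that, for some $w\in X^N$ with $\sum_iw_i=0$,
\[
J:=\int_0^S\frac1N\sum_i\|v_i(t)-w_i\|^2\,\dd t<\infty .
\]
Then the standard scheme with $x^0=\zeta(0)$ and $\tau=1/(4\lambda)$ satisfies, for every $\epsilon>0$,
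\[
\mathbb P\Big(\sup_{k:\,k\tau<S}\|x^k-\zeta(k\tau)\|>\epsilon\Big)\le\frac1{\epsilon^2}\Big(\frac{4J}{\lambda}+\frac1{\lambda^2}\sum_i\|c_i^0-w_i\|^2\Big).
\]
\end{theorem}

\begin{proof}
Let $I_k:=[k\tau,(k+1)\tau]\subset[0,S)$. We write $\zeta_k:=\zeta(k\tau)$, $\bar\zeta_k$ for the average of $\zeta$ over $I_k$, and $J_k$ for the contribution of $I_k$ to $J$. Set $V_k:=\nn{z^k-(\zeta_k,w)}^2$. Conditionally on $z^k=(x,c)$, we apply Lemma~\ref{lem:step} with $\xi=\zeta(t)$ and $v_i=v_i(t)$, and average over $t\in I_k$. Note that
\begin{align*}
\|x^+-\zeta(t)\|^2-\|x-\zeta(t)\|^2&=\|x^+-\zeta_{k+1}\|^2-\|x-\zeta_{k+1}\|^2+\tfrac12\langle d,\zeta_{k+1}-\zeta(t)\rangle,\\
2\int_{I_k}\langle\dot\zeta(t),x-\zeta(t)\rangle\,\dd t&=\|x-\zeta_k\|^2-\|x-\zeta_{k+1}\|^2 .
\end{align*}
With $m_i:=\int_{I_k}(v_i(t)-w_i)\,\dd t+\frac14(\zeta_{k+1}-\bar\zeta_k)$, we thus obtain
\[
\E[V_{k+1}\mid z^k]\le V_k-\E\big[2\langle m_\bsi,d\rangle+\tfrac18\|d\|^2\,\big|\,z^k\big]\le V_k+\frac8N\sum_i\|m_i\|^2 .
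\]
Since $\dot\zeta=-\frac1N\sum_i(v_i-w_i)$, the Cauchy--Schwarz inequality gives $\|\zeta_{k+1}-\bar\zeta_k\|^2\le\tau J_k$ and then $\frac1N\sum_i\|m_i\|^2\le(5/4)^2\tau J_k\le2\tau J_k$. Hence, $V_k+\frac4\lambda\sum_{j\ge k}J_j$ is a non-negative supermartingale, where the sum runs over the $j$ with $I_j\subset[0,S)$. The maximal inequality for non-negative supermartingales concludes the proof.
\end{proof}

\begin{corollary}\label{cor:unif}
In the setting of Subsection~\ref{sub:lasso}, let $\zeta$ solve $\dot\zeta\in-\frac12\partial\bar\Phi(\zeta)$, and start the standard scheme from $(\zeta(0),0)$. There is $C>0$, depending only on $A$, $b$, and $\zeta(0)$, such that
\[
\mathbb P\Big(\sup_{k\ge0}\|x^k-\zeta(k\tau)\|>\epsilon\Big)\le\frac{C}{\lambda\epsilon^2}\qquad(\lambda\ge1,\ \epsilon>0).
\]
\end{corollary}

\begin{proof}
Let $(x_*,w)\in Z_*$, $v_1:=F_1(\zeta)$, and $v_2:=-2\dot\zeta-v_1\in F_2(\zeta)$. By monotonicity of $F_2$, we have $\frac{\dd}{\dd t}\|\zeta-x_*\|^2\le-\|A(\zeta-x_*)\|^2$. So $v_1-w_1=A^TA(\zeta-x_*)$ is square integrable on $[0,\infty)$. The energy identity gives $\int_0^\infty\|\dot\zeta\|^2\dd t\le\frac12\bar\Phi(\zeta(0))$. Hence, $v_2-w_2=-2\dot\zeta-(v_1-w_1)$ is square integrable as well, and Theorem~\ref{thm:approx} applies with $S=\infty$.
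\end{proof}

\begin{remark}
Without source terms, both the convergence in Corollary~\ref{cor:lasso} and the uniform approximation in Corollary~\ref{cor:unif} fail. In the example $\bar\Phi(\theta)=\frac12(\theta-4)^2+|\theta|$ of \cite{Latz}, the process started at $0$ stays in $[0,4]$, and thresholding phases longer than $4$ occur infinitely often. For every $\lambda$, the process therefore returns to $0$ at arbitrarily late times, while the flow converges to $3$.
\end{remark}

\section{Conclusions and outlook}\label{sec:concl}
We have shown that the bias of randomised splitting disappears when the subflows carry source terms that are learnt from their displacements. The resulting method solves every solvable sum of maximal monotone operators at any switching rate, using only end points of subflows. Among symmetric linear update rules with constant gains, only exponential waiting times give unconditional convergence. Two questions remain open.

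\paragraph{More general update rules.} We do not know which waiting times are admissible if the operators are treated asymmetrically or if more vectors are stored.

\paragraph{Stiff non-convex problems.} In Theorem~\ref{thm:class}, the rate $\lambda$ has to dominate the norm of the linear part, although that subflow is solved exactly. A condition that depends only on $\varepsilon$ would make the result independent of the spatial discretisation.

\end{document}
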